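# SCATTERED ANCHORS FOR ONE-ROUND INFERENCE WITH MANIFOLD M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-round inference for manifold M-estimators asks every worker for its score and Hessian at the same anchor. We determine what this agreement costs. Keeping the chart, the message and the single round, we give each worker its own random anchor. Suppose that $m$ workers hold $n$ observations each, the initial estimate is root-$n$ consistent, and Hessians are Lipschitz. Centralized first-order inference is then attained when $m=o(n^{2d/(d-2)})$ in dimension $d\ge3$, when $\log m=o(n)$ in dimension two, and without a growth restriction in dimension one. These conditions are minimax necessary however the coordinator assigns the anchors, whereas a common anchor requires $m=o(n^2)$. More generally, for scores of smoothness $\beta$ reported with $r$ derivatives, the sharp condition is $m=o(n^{\beta d/(d-2r)})$ when $d>2r$. The thresholds follow from matching bounds on the distance to the centralized fit.

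## 1 INTRODUCTION

Scores computed on different machines can be combined only after they are expressed in compatible coordinates. Anonymous (2027) achieves this on a manifold by broadcasting an independent initial estimate. Each worker reports a score, a Hessian and a score second moment at that point. With $\rho$-Hölder Hessians and a root-$n$ initial estimate, one Newton step gives centralized inference when $m=o(n^\rho)$. The broadcast point plays two roles: it fixes the chart, and it fixes where derivatives are evaluated. Geometry requires only the first. Where, within the common chart, should the workers report?

Existing improvements mostly refine a Taylor expansion. The surrogate likelihood of Jordan et al. (2019) corrects the master's objective by the pooled score. Duan et al. (2020) also match the pooled Hessian. This reduces the nonlinear remainder by a factor $n^{-1/2}$, which corresponds to $m=o(n^{1+\rho})$. Bias-corrected averaging (Zhang et al., 2013) and third-order summaries at site-specific points (Montagnani et al., 2026; Zhang, 2026) use additional smoothness.

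The closest earlier idea is due to Salehkaleybar et al. (2021), who reconstruct the population gradient over a neighborhood from gradient differences at randomly chosen pairs of points. For Lipschitz gradients and messages of logarithmic length, their error is $n^{-1/2}m^{-1/\max(d,2)}$ up to logarithms. Inference needs the centralized constant as well as its order. It is also known that derivative data can lower the effective dimension of a regression problem (Hall and Yatchew, 2007), and that the variance of estimation from noisy differences is an electrical resistance (Barooah and Hespanha, 2007).

Scattering the anchors creates a conflict. Efficiency calls for equal weight on all scores, yet few anchors are close to the target. We resolve it by weighting the scores equally and using the Hessians to carry their average to the target, through Sobolev's integral representation (Brenner and Scott, 2008, Chapter 4). The added variance is the energy of a flow from the anchor cloud into a small ball. As the ball shrinks, this energy stays bounded for $d=1$, grows logarithmically for $d=2$, and grows polynomially for $d\ge3$. We prove that no assignment of anchors avoids this cost.

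**Table 1.** Conditions for root-$N$ equivalence to the centralized fit, with Lipschitz Hessians and a root-$n$ initial estimate. Necessity is in the minimax sense.

| Reports | Condition | Status |
|---|---|---|
| Newton step at a common anchor (Anonymous, 2027) | $m=o(n)$ | sufficient |
| Any local information at a common anchor | $m=o(n^2)$ | necessary |
| Scores at assigned anchors | $m=o(n^2)$ | necessary |
| Scores and Hessians at assigned anchors, $d\ge3$ | $m=o(n^{2d/(d-2)})$ | necessary and sufficient |
| The same, $d=2$ | $\log m=o(n)$ | necessary and sufficient |
| The same, $d=1$ | none | always attainable |

Section 2 constructs the estimator, Section 3 states the upper and lower bounds, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 METHODOLOGY

### 2.1 Target and common chart

Let $\mathcal M$ be a Riemannian manifold of fixed dimension $d$, and let $\theta_\star$ be a regular local minimizer of $\mathbb E\,\ell(\theta;Z)$. Worker $j$ holds $Z_{j,1},\dots,Z_{j,n}$. All $N=mn$ observations are i.i.d. Worker 1, the master, is colocated with the coordinator.

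An independent initial estimate $p_0$ determines a retraction chart $\mathcal R_{p_0}:B_{r_0}\to\mathcal M$, where $B_t\subset\mathbb R^d$ is the ball of radius $t$ about zero. Except in Section 3.2, we condition on $p_0$ and write

$$\phi(v,z)=\ell\{\mathcal R_{p_0}(v);z\},\qquad s=\nabla_v\phi,\qquad b(v)=\mathbb E\,s(v,Z),\qquad A=Db.$$

The target coordinate is $v_\star$. Put $f_j=n^{-1}\sum_i\phi(\cdot,Z_{j,i})$ and $f_N=m^{-1}\sum_jf_j$. The centralized fit $\widehat v_N$ minimizes $f_N$ on $B_{r_0}$.

### 2.2 Local regularity

Fix $\beta>1$ and let $k=\lceil\beta\rceil-1$. The $C^\beta$ norm is the sum of the supremum norms of the derivatives of orders $0,\dots,k$ and the $(\beta-k)$-Hölder seminorm of the $k$th derivative.

**Assumption 2.1.** For fixed $\lambda,\Lambda>0$,

$$b(v_\star)=0,\qquad A(v)\succeq\lambda \mathrm I\ \text{ on }B_{r_0},\qquad \|s(\cdot,z)\|_{C^\beta(B_{r_0})}\le L(z),\qquad \mathbb EL^2\le\Lambda^2 .$$

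Let $\mathcal P(R)$ be the class of losses and distributions satisfying Assumption 2.1 with $\|v_\star\|\le R$.

Lipschitz Hessians correspond to $\beta=2$. The case $\beta=1+\rho$ is the chart regularity of Anonymous (2027), except that we require a second moment of the Hölder envelope instead of a first.

### 2.3 Worker summaries and the one-round estimator

Fix an integer $1\le r<\beta$ and a radius $R<\min(1,r_0/4)$. Draw anchors $u_1,\dots,u_m$ independently and uniformly from $B_{4R}$, independently of the data. Worker $j$ reports $\nabla f_j$ and its first $r$ derivatives at $u_j$, together with

$$S_j=n^{-1}\sum_i s(u_j,Z_{j,i})s(u_j,Z_{j,i})^{\mathsf T}.$$

Write $g_j=\nabla f_j(u_j)$ and $H_j=\nabla^2f_j(u_j)$. The main case is $r=1$, where the report $(g_j,H_j,S_j)$ has the same $d+d(d+1)$ entries as in the common-anchor Newton procedure.

For distinct $y,u\in B_{4R}$, let $\varrho(y,u)$ be the distance from $y$ to $\partial B_{4R}$ along the ray through $u$. Choose a smooth radial kernel $K$, supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,k$. Let $K_t=t^{-d}K(\cdot/t)$. For $\|v\|\le2R$ and $0<t\le R$, define

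$$\omega(y,u)=\frac{(y-u)^{\otimes r}}{d\,(r-1)!}\left\{\frac{\varrho(y,u)^d}{\|u-y\|^d}-1\right\},\qquad w_t(v,u)=\int K_t(y-v)\,\omega(y,u)\,dy.$$

A report on a function $g$ at $u$ is carried to $v$ by

$$W_{t,u}g(v)=\sum_{i<r}\frac1{i!}D^ig(u)[(v-u)^{\otimes i}]+D^rg(u)[w_t(v,u)].$$

The coordinator uses the master's objective as a control variate and forms

$$G_t(v)=\nabla f_1(v)+\frac1m\sum_{j=1}^mW_{t,u_j}(\nabla f_j-\nabla f_1)(v). \tag{2.1}$$

For $r=1$, this reads

$$G_t(v)=\nabla f_1(v)+\frac1m\sum_j\Big[g_j-\nabla f_1(u_j)+\{H_j-\nabla^2f_1(u_j)\}\,w_t(v,u_j)\Big].$$

Set

$$q=\max\{1,\,mR^{2(\beta-r)}\},\qquad \nu=\max(d,2r)+2(\beta-r),$$

and let $h$ be the largest number of the form $2^{-i}R$, $i\ge0$, not exceeding $Rq^{-1/\nu}$. Starting from $v_0=0$, the coordinator iterates

$$v_{i+1}=v_i-H_0^{-1}G_{t_i}(v_i),\qquad H_0=\nabla^2f_1(0),\qquad t_i=\max(2^{-i}R,h). \tag{2.2}$$

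The estimator $\widetilde v$ is the limit. No further communication is needed. If $H_0$ is singular, an iterate leaves $\overline B_{2R}$, or the limit does not exist, nothing is reported.

### 2.4 Confidence regions

Let $\bar g,\bar H,\bar S$ be the averages of $g_j,H_j,S_j$. Put $\widehat\Sigma=\bar H^{-1}(\bar S-\bar g\bar g^{\mathsf T})\bar H^{-1}$ and

$$\mathcal C_{1-\alpha}=\{\mathcal R_{p_0}(v):N(v-\widetilde v)^{\mathsf T}\widehat\Sigma^{-1}(v-\widetilde v)\le\chi^2_{d,1-\alpha}\}.$$

The region is declared empty if no point is reported, an inverse fails to exist, or the ellipsoid leaves the chart.

## 3 THEORETICAL RESULTS

Throughout, $m,n\to\infty$ with $d,\beta,r$ fixed. For $q\ge1$, define

$$\kappa(q)=\begin{cases}1,&d<2r,\\ \log(eq),&d=2r,\\ q^{(d-2r)/(d+2\beta-2r)},&d>2r.\end{cases}$$

### 3.1 One-round approximation

**Theorem 3.1.** *Let $1\le r<\beta$ and $n^{-1/2}\le R\to0$. Uniformly over $\mathcal P(R)$, the estimator is reported with probability tending to one, and*

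$$\sqrt N\,\|\widetilde v-\widehat v_N\|=O_p\{R^r\kappa(q)^{1/2}\}. \tag{3.1}$$

The theorem places no relation between $m$ and $n$. For Newton summaries on a surface, the right side is at most of order $R\sqrt{\log m}$. The corresponding common-anchor Newton bound is $\sqrt N R^{1+\rho}$.

### 3.2 Asymptotic inference

We now average over $p_0$. Assumptions 2.1–2.4 of Anonymous (2027) require smooth bi-Lipschitz charts, moment envelopes, a positive-definite target Hessian $A_\star$, and an independent initial estimate with error $O_p(a)$, where $a\to0$. Let $Q_\star$ be the score covariance at the target. We use three consequences proved there, in Proposition E.1, Theorem E.6 and Theorem 3.3(b):

1. The population Hessian is uniformly positive definite on small charts near $\theta_\star$, and $\|v_\star\|=O_p(a)$.
2. $\sqrt N(\widehat v_N-v_\star)\Rightarrow N(0,\Sigma_\star)$, where $\Sigma_\star=A_\star^{-1}Q_\star A_\star^{-1}$.
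3. The pooled Hessian and score covariance at the chart origin converge in probability to $A_\star$ and $Q_\star$.

**Theorem 3.2.** *Suppose those assumptions hold, $Q_\star\succ0$, and the envelope in Assumption 2.1 applies to all charts centered near $\theta_\star$. Choose $n^{-1/2}\le R\to0$ with*

$$R/a\to\infty,\qquad R^{2r}\kappa(q)\to0. \tag{3.2}$$

*Then $\sqrt N(\widetilde v-v_\star)\Rightarrow N(0,\Sigma_\star)$, $\widehat\Sigma\to_p\Sigma_\star$, and $\mathbb P(\theta_\star\in\mathcal C_{1-\alpha})\to1-\alpha$.*

*For $a=n^{-1/2}$, such an $R$ exists whenever*

$$d<2r,\qquad\text{or}\quad d=2r\ \text{ and }\ \log m=o(n^r),\qquad\text{or}\quad d>2r\ \text{ and }\ m=o\big(n^{\beta d/(d-2r)}\big). \tag{3.3}$$

### 3.3 Optimality over anchor assignments

For $0\le r<\beta$, an *order-$r$ protocol* operates as follows. The coordinator knows the loss and holds the master block and $n$ further observations. It assigns $u_2,\dots,u_m\in B_{r_0}$ by any randomized rule based on these data. For every individual observation at worker $j$, it then receives the loss and all its derivatives through order $r+1$ at $u_j$. Its output $\widetilde v$ is any measurable function of this information. This class contains the procedure of Section 2 and allows much longer messages.

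**Theorem 3.3.** *Let $r_0=1$, $\lambda=1/2$ and $\Lambda\ge\Lambda_0(d,\beta)$. There is $c_0=c_0(d,\beta)>0$ such that the following hold for all sufficiently large $m$ and $n$.*

*(a) Put $q=\max(1,mn^{r-\beta})$. Every order-$r$ protocol satisfies*

$$\sup_{\mathcal P(n^{-1/2})}\mathbb P\Big[\|\widetilde v-\widehat v_N\|\ge c_0\,n^{-(\beta+1)/2}\{\kappa(q)/q\}^{1/2}\Big]\ge\frac13. \tag{3.4}$$

*(b) If all anchors coincide, the same conclusion holds with threshold $c_0n^{-(\beta+1)/2}$. This remains true if the germ of every individual loss at the anchor is transmitted.*

For $m\ge n^{\beta-r}$, the rate in (3.4) equals $\{\kappa(q)/(n^rN)\}^{1/2}$. When $r\ge1$, this is the rate in Theorem 3.1 with $R=n^{-1/2}$, so the bounds match without logarithmic loss. For example, with Newton summaries, Lipschitz Hessians, $d\ge3$ and $m\ge n$, the minimax distance to the centralized fit has order

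$$n^{-1/2}\,(mn^{d/2})^{-2/(d+2)} .$$

**Corollary 3.4.** *In the setting of Theorem 3.3, let $1\le r<\beta$. Some order-$r$ protocol satisfies $\sqrt N(\widetilde v-\widehat v_N)\to_p0$ uniformly over $\mathcal P(n^{-1/2})$ if and only if (3.3) holds. For a common anchor, or for $r=0$, the condition $m=o(n^\beta)$ is necessary.*

Passing $n^\beta$ workers therefore requires both distinct anchors and derivatives of the score.

### 3.4 Examples

Take $r=1$ and a root-$n$ initial estimate. A regular M-estimator of a direction on $\mathbb S^2$ admits centralized inference whenever $\log m=o(n)$, for every Hölder exponent of the Hessian. On $SO(3)$, Lipschitz Hessians allow $m=o(n^6)$.

For intrinsic means with observations and parameters in compact sets separated from the cut locus, all loss derivatives are bounded. Then $\beta$ can be taken arbitrarily large, and Newton summaries accommodate any fixed polynomial growth of $m$ in every dimension.

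## 4 CONCLUDING REMARKS

A common chart makes worker reports comparable, while a common evaluation point limits what they reveal. With scattered anchors, each reported derivative of the score removes two dimensions from the denominator of the machine-growth exponent.

The lower bounds are worst-case statements, so they are compatible with exact recovery for special losses such as principal component analysis. They concern one coordinator-assigned anchor per worker. Reports at several points, or at points chosen from a worker's own data, are outside their scope. For $r\ge1$ and $m=o(n^{\beta-r})$, our two rates do not match, although both are $o(N^{-1/2})$. The constants in the upper bound grow rapidly with $d$, and we have not assessed finite-sample performance.

## A SUPPORTING LOCAL RESULTS

Constants $C$ depend only on $d,\beta,r_0,\lambda,\Lambda$ and the kernel. Write $B(v,t)$ for the closed ball of radius $t$ about $v$.

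### A.1 The transport weights

Define the nonincreasing function

$$\mathcal E(t)=R^{2r}\times\begin{cases}1,&d<2r,\\ \log(eR/t),&d=2r,\\ (R/t)^{d-2r},&d>2r.\end{cases}$$

**Lemma A.1.** *Let $u$ be uniform on $B_{4R}$, $\|v\|\le2R$ and $0<t\le R$. For $g\in C^r(\overline B_{4R})$ and every multi-index $\gamma$,*

$$\mathbb E\,W_{t,u}g(v)=(K_t*g)(v),\qquad \mathbb E\|\partial_v^\gamma w_t(v,u)\|^2\le C_\gamma t^{-2|\gamma|}\mathcal E(t).$$

*Moreover, $W_{t,u}g=g$ for polynomials $g$ of degree less than $r$.*

*Proof.* The last assertion is Taylor's formula. For the first, fix $y\in B_{4R}$ and a unit vector $e$. Put $F(x)=g(y+xe)$ for $0\le x\le\varrho$, where $\varrho$ is the distance to the boundary in direction $e$. Then

$$F(0)=\sum_{i<r}\frac{(-x)^i}{i!}F^{(i)}(x)+\frac{(-1)^r}{(r-1)!}\int_0^x\xi^{r-1}F^{(r)}(\xi)\,d\xi .$$

Multiply by $x^{d-1}$ and integrate over $[0,\varrho]$. By Fubini's theorem, the remainder becomes

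$$\int_0^\varrho\frac{(-\xi)^rF^{(r)}(\xi)}{d\,(r-1)!}\Big(\frac{\varrho^d}{\xi^d}-1\Big)\xi^{d-1}\,d\xi .$$

Integrating over $e$ and dividing by the volume of $B_{4R}$ gives

$$g(y)=\mathbb E\Big[\sum_{i<r}\frac1{i!}D^ig(u)[(y-u)^{\otimes i}]+D^rg(u)[\omega(y,u)]\Big].$$

Now integrate against $K_t(y-v)$, which reproduces polynomials of degree at most $k$. This proves the first assertion.

Since $\|\omega(y,u)\|\le CR^d\|y-u\|^{r-d}$ and $r\ge1$, differentiating the kernel gives

$$\|\partial_v^\gamma w_t(v,u)\|\le C_\gamma t^{-|\gamma|}R^d(t+\|u-v\|)^{r-d}.$$

The second moment is therefore at most $C_\gamma t^{-2|\gamma|}R^d\int_0^{6R}(t+x)^{2r-d-1}dx$, which has the stated order. □

### A.2 Empirical fluctuations

Put $\eta_j=\nabla f_j-b$, $\bar\eta=\nabla f_N-b$ and $\zeta=\nabla f_N(v_\star)$. Let

$$M_1=\sup_v\|D\eta_1(v)\|,\qquad M_N=\max_{1\le i\le k}\sup_v\|D^i\bar\eta(v)\|.$$

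**Lemma A.2.** *Uniformly over $\mathcal P(R)$ and $t\le R$,*

$$\mathbb EM_1\le Cn^{-1/2},\qquad \mathbb E(M_N+\|\zeta\|)\le CN^{-1/2},\qquad \mathbb E\sup_{B(v_\star,t)}\|\eta_1-K_t*\eta_1\|\le Ct^\beta n^{-1/2}.$$

*With probability tending to one, $\widehat v_N$ is the unique stationary point of $f_N$ and $\|\widehat v_N-v_\star\|\le2\|\zeta\|/\lambda$.*

*Proof.* Suppose $|g_u(z)-g_v(z)|\le L(z)\|u-v\|^\rho$ on $B(v_0,t)$. The class $\{g_v-g_{v_0}\}$ has envelope $Lt^\rho$, and it is covered by $(C/\epsilon)^{d/\rho}$ brackets of $L^2$ size $\epsilon\Lambda t^\rho$. The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) bounds the expected supremum of an empirical process by a constant times its entropy integral. Hence

$$\mathbb E\sup_{v\in B(v_0,t)}|(\mathbb P_n-P)(g_v-g_{v_0})|\le Ct^\rho n^{-1/2}. \tag{A.1}$$

The first two bounds follow from (A.1) and a variance calculation at one point.

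For the third, subtract the degree-$k$ Taylor polynomial of $\eta_1$ at $v_\star$, which $K_t$ reproduces. The supremum is then at most

$$Ct^k\sup_{v\in B(v_\star,2t)}\|D^k\eta_1(v)-D^k\eta_1(v_\star)\|,$$

and (A.1) applies with $\rho=\beta-k$.

Finally, $f_N$ is $\lambda/2$-strongly convex when $M_N\le\lambda/2$. Its gradient then points outward on every sphere about $v_\star$ in the chart with radius exceeding $2\|\zeta\|/\lambda$. This proves the last assertion. □

## B PROOFS OF THE APPROXIMATION AND INFERENCE RESULTS

### B.1 Proof of Theorem 3.1

*Step 1: decomposition.* Let $P_j$ be the Taylor polynomial of $\eta_j$ of degree $r-1$ at $v_\star$. Put $\bar P=m^{-1}\sum_jP_j$ and $\eta_j^\circ=\eta_j-P_j$. Both $W_{t,u}$ and convolution with $K_t$ reproduce $P_j$, so (2.1) becomes

$$G_t=b+\bar P+X_t+Y_t, \tag{B.1}$$

where $Y_t=\eta_1-K_t*\eta_1$ and

$$X_t=\frac1m\sum_jW_{t,u_j}\eta_j^\circ-\frac1m\sum_j\big\{W_{t,u_j}\eta_1^\circ-K_t*\eta_1^\circ\big\}.$$

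*Step 2: the transport error.* Each $\eta_j^\circ$ is a centered average of $n$ independent Taylor remainders. Thus

$$\mathbb E\|D^i\eta_j^\circ(u)\|^2\le CR^{2(r-i)}/n,\qquad 0\le i\le r,\quad u\in B_{4R}.$$

Given the anchors, the first sum in $X_t$ has independent centered terms. Given the data, so does the second, by Lemma A.1. The same holds after differentiation in $v$. The anchors are independent of the data and $R^{2r}\le\mathcal E(t)$, so Lemma A.1 yields

$$\mathbb E\|\partial^\gamma X_t(v)\|^2\le C_\gamma t^{-2|\gamma|}\mathcal E(t)/N,\qquad v\in B(v_\star,t).$$

The rescaled Sobolev embedding states that

$$\sup_{B(v_\star,t)}(\|X_t\|+t\|DX_t\|)^2\le C\sum_{|\gamma|\le\lfloor d/2\rfloor+2}t^{2|\gamma|-d}\int_{B(v_\star,t)}\|\partial^\gamma X_t\|^2 .$$

Put $T_t=\sup_{B(v_\star,t)}(\|X_t\|+t\|DX_t\|+\|Y_t\|)$. With Lemma A.2, we obtain

$$\mathbb ET_t\le C\big[\{\mathcal E(t)/N\}^{1/2}+t^\beta n^{-1/2}\big]. \tag{B.2}$$

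Our choice of $h$ gives $\mathcal E(h)\le CR^{2r}\kappa(q)$. Since $R^{\beta-r}\le(q/m)^{1/2}$, it also gives

$$h^\beta n^{-1/2}\le R^rq^{1/2-\beta/\nu}N^{-1/2}\le R^r\{\kappa(q)/N\}^{1/2}.$$

Consequently,

$$\mathbb ET_h\le CR^r\{\kappa(q)/N\}^{1/2}. \tag{B.3}$$

*Step 3: simultaneous contraction.* Because $\beta>1$, we have $q^{1/\nu}\kappa(q)^{1/2}\le Cq^{1/2}$. Also $q\le m$ and $\nu\ge2\beta$. Summing (B.2) over $t\in\{R,R/2,\dots,h\}$ therefore gives

$$\sum_t\frac{\mathbb ET_t}{t}\le C\Big[\frac{\{\mathcal E(h)/N\}^{1/2}}h+\frac{R^{\beta-1}}{\sqrt n}\Big]\le\frac C{\sqrt n}.$$

Moreover, $R\ge n^{-1/2}$ implies

$$h\sqrt N\ge\tfrac12m^{1/2-1/(2\beta)}\to\infty .$$

On $B(v_\star,t)$ we have $\|DY_t\|\le CM_1$, $\|D\bar P\|\le CM_N$ and $\|A-H_0\|\le CR^{\min(1,\beta-1)}+M_1$. In addition, $b(v_\star)+\bar P(v_\star)=\zeta$. By (B.1), Lemma A.2 and Markov's inequality, the following hold for all these $t$ simultaneously, with probability tending to one:

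$$\|H_0^{-1}\|\le\frac2\lambda,\qquad \sup_{B(v_\star,t)}\|\mathrm I-H_0^{-1}DG_t\|\le\frac14,\qquad \|H_0^{-1}G_t(v_\star)\|\le\frac t4 .$$

On this event, $v\mapsto v-H_0^{-1}G_t(v)$ is a contraction from $B(v_\star,t)$ into $B(v_\star,t/2)$. Since $v_0\in B(v_\star,R)$, induction gives $v_i\in B(v_\star,t_i)\subset\overline B_{2R}$. The iteration converges to the unique zero $\widetilde v$ of $G_h$ in $B(v_\star,h)$.

*Step 4: comparison with the centralized fit.* With probability tending to one, $\widehat v_N\in B(v_\star,h)$. The contraction property then gives

$$\|\widetilde v-\widehat v_N\|\le\tfrac43\|H_0^{-1}G_h(\widehat v_N)\|.$$

Since $b(\widehat v_N)+\bar\eta(\widehat v_N)=0$, equation (B.1) and Taylor's theorem yield

$$\|G_h(\widehat v_N)\|\le T_h+CM_N\|\widehat v_N-v_\star\|^r=T_h+O_p(N^{-(r+1)/2}).$$

The last term is $O_p(R^rN^{-1/2})$, and (B.3) proves (3.1). All bounds depend on the model only through the class constants. □

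### B.2 Proof of Theorem 3.2

Because $R/a\to\infty$, the conditional model belongs to $\mathcal P(R)$ with probability tending to one. Theorem 3.1 and (3.2) give $\sqrt N(\widetilde v-\widehat v_N)=o_p(1)$, and the normal limit follows.

Moving each anchor to the origin changes $\bar g$, $\bar H$ and $\bar S$ by at most

$$CR^{\min(1,\beta-1)}\,N^{-1}\sum_{j,i}\{L(Z_{j,i})+L(Z_{j,i})^2\}=o_p(1).$$

Thus $\widehat\Sigma\to_p\Sigma_\star$, and the Wald statistic at $v_\star$ converges in distribution to $\chi_d^2$. The ellipsoid has center $o_p(1)$ and radius $O_p(N^{-1/2})$, so all reporting checks pass with probability tending to one. This proves coverage.

At $R=n^{-1/2}$, the condition $R^{2r}\kappa(q)\to0$ is equivalent to (3.3). For $d>2r$, this follows from

$$\beta-r+\frac{r(d+2\beta-2r)}{d-2r}=\frac{\beta d}{d-2r}.$$

Multiplying $R$ by $M\ge1$ increases $R^{2r}\kappa(q)$ by at most a fixed power of $M$. Hence $R=Mn^{-1/2}$ satisfies (3.2) if $M\to\infty$ slowly enough. □

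## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Theorem 3.3

We use Le Cam's two-point method. The loss contains small bumps at every location, so the coordinator's data cannot reveal which ones matter. We will fix a small $c\in(0,1/2)$ and then a small $\epsilon\in(0,1)$. Constants $C$ depend only on $d$ and $\beta$. Put $\delta=cn^{-1/2}$.

*Step 1: scales.* In this appendix, let $t_i=2^{i-1}h$ for $i=1,\dots,J$, with the following choices of $J$, $h$ and an amplitude $\mu$.

| Case | $J$ | $h$ | $\mu$ |
|---|---|---|---|
| $d<2r$ | $1$ | $\epsilon\delta$ | $(\epsilon\delta)^\beta q^{-1/2}$ |
| $d=2r$ | $1+\lfloor(\log_2q)/(2\beta)\rfloor$ | $2^{1-J}\epsilon\delta$ | $(\epsilon\delta)^\beta q^{-1/2}$ |
| $d>2r$ | $1$ | $\epsilon\delta\,q^{-1/(d+2\beta-2r)}$ | $h^\beta$ |

Since $m\delta^{2(\beta-r)}\le q$, substitution shows in each case that

$$t_J\le\epsilon\delta,\qquad \mu\le h^\beta,\qquad \frac{m\mu^2}{J\delta^d}\sum_it_i^{d-2r}\le1. \tag{C.1}$$

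Set $\tau=c(nJ)^{-1/2}$ and $\Delta=J\mu\tau$. For fixed $c$ and $\epsilon$,

$$\Delta\asymp n^{-(\beta+1)/2}\{\kappa(q)/q\}^{1/2},\qquad \Delta/h\to0,\qquad h\sqrt N\to\infty. \tag{C.2}$$

The second assertion uses $\Delta/h\le h^{\beta-1}(J/n)^{1/2}$ and $h\le2^{1-J}\delta$. The third uses $h\ge\epsilon\delta m^{-1/(2\beta)}$.

*Step 2: the models.* Choose a smooth $\psi$, supported in $B_{\sqrt d+2}$, with $\psi(x)=x_1$ on $B_{\sqrt d+1}$. For $x\in t_i\mathbb Z^d\cap B_1$, let $\psi_{i,x}(v)=t_i\psi\{(v-x)/t_i\}$.

An observation consists of a polynomial $\Pi$ of degree at most $r+1$ and signs $\sigma_{i,x}\in\{-1,1\}$, all independent. Its loss is

$$\phi(v,Z)=\tfrac12\|v\|^2+\Pi(v)+\mu\sum_{i,x}\sigma_{i,x}\psi_{i,x}(v).$$

For $\vartheta\in B_\delta$, the coefficient vector of $\Pi$ is Gaussian with identity covariance, and $\mathbb E\Pi(v)=-\vartheta^{\mathsf T}v$.

At each scale, distinguish a lattice point nearest to $\vartheta$, and call its bump and sign $\psi_i$ and $\sigma_i$. Then $\nabla\psi_i=e_1$ on $B(\vartheta,h)$. Under $P_{\vartheta,\iota}$, where $\iota\in\{0,1\}$, the distinguished signs have mean $\iota\tau$ and all other signs have mean zero.

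Bumps at one scale have bounded overlap. Their total contribution to the $C^\beta$ norm of the score is at most $C\mu\sum_it_i^{-\beta}\le C$. Thus the envelope condition holds with some $\Lambda_0(d,\beta)$. The population Hessian is $\mathrm I+O(\mu\tau/h)=\mathrm I+o(1)$, and the target is $\vartheta-\iota\Delta e_1$. All these models belong to $\mathcal P(n^{-1/2})$ for large $n$.

The coordinator holds $2n$ observations. Their divergence from the reference law $P_{0,0}$ satisfies

$$\mathrm{KL}\le2n(\|\vartheta\|^2/2+J\tau^2)\le3c^2.$$

For small $c$, their total variation distance from that law is at most $0.01$.

*Step 3: a sparsely queried location.* Fix a protocol. For $j\ge2$, put $I_{ji}=\mathbf 1\{\|u_j-\vartheta\|\le(2\sqrt d+2)t_i\}$. If $I_{ji}=0$, then $\psi_i$ vanishes near $u_j$. Define

$$U=\frac1m\sum_{j\ge2}\Big(\sum_it_i^{-r}I_{ji}\Big)^2,\qquad V=\frac1m\sum_{j\ge2}\sum_iI_{ji}.$$

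The square in $U$ is at most $4\sum_it_i^{-2r}I_{ji}$. For $r\ge1$ this follows by summing a geometric series, and for $r=0$ we have $J=1$.

For any fixed anchors, the averages of $U$ and $V$ over $\vartheta\in B_\delta$ are therefore at most $C\delta^{-d}\sum_it_i^{d-2r}$ and $C\epsilon^d$. By Fubini's theorem and Markov's inequality, with a larger $C$, there is a deterministic $\vartheta$ for which

$$\mathcal G=\Big\{U\le C\delta^{-d}\sum_it_i^{d-2r},\quad V\le C\epsilon^d\Big\}$$

has reference probability at least $0.98$. Fix this $\vartheta$ and write $P_\iota=P_{\vartheta,\iota}$. The event $\mathcal G$ depends only on the coordinator's data and randomization, so $P_\iota(\mathcal G)\ge0.97$.

*Step 4: the reports are nearly indistinguishable.* For an observation at worker $j\ge2$, let $\mathcal T_j\psi_i$ be the Taylor polynomial of $\psi_i$ of degree $r+1$ at $u_j$. Define

$$\Pi^\flat=\Pi+\mu\sum_i\sigma_i\mathcal T_j\psi_i,\qquad \phi^\flat=\phi-\mu\sum_i\sigma_i(\psi_i-\mathcal T_j\psi_i).$$

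For the master, set $\phi^\flat=\phi$. Let $\mathcal O$ consist of the coordinator's data and randomization, every $\Pi^\flat$, and every undistinguished sign. It determines every $\phi^\flat$. Since $\phi^\flat$ and $\phi$ agree through order $r+1$ at the anchor, it also determines all reports.

Given the anchors, the coefficient vector of $\Pi^\flat$ is Gaussian plus $\sum_i\sigma_ia_{ji}$, where $\|a_{ji}\|\le C\mu t_i^{-r}I_{ji}$.

Consider $Y=\xi+\sigma a$ with $\xi$ standard Gaussian. Changing the mean of $\sigma$ from $0$ to $\tau$ gives likelihood ratio $1+\tau\tanh(a^{\mathsf T}Y)$. The chi-squared divergence is at most

$$\tau^2\min(1,\|a\|^2+\|a\|^4)\le2\tau^2\|a\|^2.$$

This also bounds the squared Hellinger distance, and adding the other independent signs cannot increase it. Change the $J$ means one at a time and use the triangle inequality. Then use subadditivity of squared Hellinger distance over independent observations.

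On $\mathcal G$, the conditional laws of $\mathcal O$ under $P_0$ and $P_1$ thus have squared Hellinger distance at most

$$2n\tau^2\sum_{j\ge2}\Big(\sum_i\|a_{ji}\|\Big)^2\le Cc^2\,\frac{m\mu^2U}{J}\le Cc^2,$$

by (C.1). Fix $c$ so that their total variation distance is at most $0.01$. The unconditional laws of $\mathcal O$ are then within $0.02+0.03+0.01=0.06$ in total variation.

*Step 5: the centralized fit distinguishes the models.* Let $f^\flat$ be the average of the $N$ functions $\phi^\flat$, and let $\bar\sigma_{ji}$ be the mean of $\sigma_i$ at worker $j$. On $B(\vartheta,h)$,

$$\nabla f_N-\nabla f^\flat=\frac\mu m\sum_{j\ge2}\sum_i\bar\sigma_{ji}\,(e_1-\nabla\mathcal T_j\psi_i).$$

On this ball, $\|\nabla\mathcal T_j\psi_i\|\le CI_{ji}$. Indeed, $\|D^l\psi_i\|\le Ct_i^{1-l}$, and $\|v-u_j\|\le Ct_i$ when $I_{ji}=1$. The signs are independent of the anchors, and $\mathbb E|\bar\sigma_{ji}|\le2n^{-1/2}$. Conditionally on the coordinator's information, it follows that

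$$\mathbb E_\iota\sup_{B(\vartheta,h)}\|\nabla f_N-\nabla f^\flat-\iota\Delta e_1\|\le\mu\sqrt{\frac JN}+\frac\Delta m+\frac{C\mu V}{\sqrt n}\le\Delta\Big(\frac1{c\sqrt m}+\frac1m+\frac{CV}c\Big).$$

Fix $\epsilon$ small enough. For large $m$, on $\mathcal G$ the supremum is at most $\Delta/8$ with conditional probability at least $0.99$.

By Lemma A.2 and (C.2), with probability at least $0.99$ we also have $\|\widehat v_N-\vartheta\|\le h/2$, $\nabla f_N(\widehat v_N)=0$ and $\sup\|\nabla^2f_N\|\le2$.

Suppose these events hold and $\|\widetilde v-\widehat v_N\|<\Delta/8$. Then $\widetilde v\in B(\vartheta,h)$ and $\|\nabla f_N(\widetilde v)\|\le\Delta/4$. Hence

$$|-e_1^{\mathsf T}\nabla f^\flat(\widetilde v)-\iota\Delta|\le3\Delta/8.$$

Comparing $-e_1^{\mathsf T}\nabla f^\flat(\widetilde v)$ with $\Delta/2$ therefore identifies $\iota$. This test is a function of $\mathcal O$, and its error under $P_\iota$ is at most

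$$P_\iota(\|\widetilde v-\widehat v_N\|\ge\Delta/8)+0.05.$$

By Step 4, the two testing errors sum to at least $0.94$. One of the two displayed probabilities is therefore at least $0.42$. Together with (C.2), this proves (a).

*Step 6: a common anchor.* Use the same construction with $r=0$, $J=1$, $h=\epsilon\delta$ and $\mu=h^\beta$. Then $\Delta\asymp n^{-(\beta+1)/2}$, and the two limits in (C.2) still hold.

All $I_{j1}$ now coincide. For small $\epsilon$, the bound on $V$ forces them to vanish on $\mathcal G$. On that event, $\phi=\phi^\flat$ near the anchor, so $\mathcal O$ determines every germ. Its conditional laws under $P_0$ and $P_1$ are identical there.

The last inequality of (C.1) was used only to compare these conditional laws, so it is no longer needed. Step 5 uses the test only on $\mathcal G$ and applies unchanged. This proves (b). □

### C.2 Proof of Corollary 3.4

Take $R=n^{-1/2}$. Condition (3.3) is equivalent to $\kappa(q)/n^r\to0$, so Theorem 3.1 gives sufficiency.

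If the condition fails and $r\ge1$, then $\kappa(q)/n^r$ is bounded away from zero along a subsequence. Along it, $q=mn^{r-\beta}$ eventually. The threshold in (3.4), multiplied by $\sqrt N$, then equals $c_0\{\kappa(q)/n^r\}^{1/2}$, which excludes uniform equivalence.

For $r=0$, the scaled threshold is at least $c_0\min\{1,(m/n^\beta)^{1/2}\}$. For a common anchor it is $c_0(m/n^\beta)^{1/2}$. Either can vanish only if $m=o(n^\beta)$. □
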